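# Multigrid methods for curved constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the shape of a pixelwise constraint set limits the forward-backward multigrid method of Guerra and Valkonen. For elliptic objectives, some coherent coarse problem gives a mesh-independent linear rate if and only if the set is a polytope. For norm balls, a direct and an inverse theorem tie the best rate of a shift-invariant method to a single geometric modulus. For the disc, this rate is exactly $k^{-2}$, whereas polar cone coarse constraints give only $k^{-1}$.

## 1 Introduction

We study the constrained problem

$$\min_{x\in X}\ F(x)+G(x),\qquad G(x):=\sum_i\delta_B(x_i),\tag{1.1}$$

where $F$ is convex and smooth, $i$ runs over a $d$-dimensional pixel grid, and $B\subset\mathbb R^D$ is a convex body. When $B$ is an interval, this is an obstacle problem. Multigrid methods with feasible coarse corrections are then classical [12, 15], and their rates are well understood [3, 17, 18]. Methods also exist for simplices [13] and for general block-separable terms [6], but we know of no global mesh-independent linear rate for them.

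Guerra and Valkonen [7] handle general $G$ through a *nonsmooth coherence condition*. They work out the coarse constraints for the disc, which arises in the dual of isotropic total variation. Their forward-backward multigrid method (FBMG) converges at the rate $O(1/k)$, as does its primal-dual successor [8]. This rate, however, is available without any coarse grid. We therefore ask: *how fast can a coherent coarse problem make FBMG, and how does the answer depend on the shape of $B$?*

To isolate the effect of the constraint, we take $F$ elliptic. A coarse correction translates neighbouring pixel values together. If these values press against nearly parallel parts of the boundary of $B$, they jam like a rigid body in a wedge. In Section 2 we measure this effect by a *wedge modulus* $\omega$. In Section 3 we bound the rate in terms of $\omega$, and in Section 4 we bound $\omega$ in terms of the rate. For $D\ge2$, the outcome includes the following.

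| $B$ | order of $\omega(t)$ | best rate, uniformly in the grid |
|---|---|---|
| polytope | $t$ | linear |
| disc; $\ell^p$ ball, $1<p\le2$ | $t^{1/2}$ | $k^{-2}$ |
| $\ell^p$ ball, $2\le p<\infty$ | $t^{1/p}$ | $k^{-p/(p-1)}$ |

The powers of $k$ are optimal among shift-invariant methods. If $B$ is not a polytope, we also exclude a mesh-independent linear rate without assuming invariance. In Section 5 we return to total variation, and show that the cones of [7] can cause every coarse correction to be rejected.

Splitting the error into feasible coarse and fine parts is an idea from the obstacle problem [3, 17]. The wedge modulus is a uniform version, over translates, of the error bounds used in convex feasibility [4, 14]. For polytopes it is controlled by Hoffman's bound [11].

**Notation.** The grid $\mathbb G:=(\mathbb Z/m\mathbb Z)^d$ is periodic, with $m\ge4$ even, $h:=1/m$ and $n:=m^d$. On $X:=(\mathbb R^D)^{\mathbb G}$ and other spaces of grid functions we use the averaged inner product $\langle x,y\rangle:=n^{-1}\sum_ix_i\cdot y_i$. We write $|\cdot|$ for the Euclidean norm and $\bar x$ for the mean of $x$. The forward differences $\nabla_h$ are not divided by $h$, so $\|\nabla_hx\|^2\le4d\|x\|^2$. The feasible set is $\mathcal B:=B^{\mathbb G}$. A *convex body* is a compact convex set with non-empty interior. A boundary point is *regular* if it has only one outer unit normal.

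## 2 The coarse problem

We first choose the coarse constraints. We then estimate how much of the error they allow the coarse grid to remove.

### 2.1 Coherent coarse constraints

The coarse pixels are the points $l\in2\mathbb G$. As in [7], up to scaling, the prolongation is multilinear interpolation:

$$(P\zeta)_i:=\sum_l\chi_l(i)\zeta_l.$$

Here $\chi_l$ is the tensor product of the stencil $[\tfrac12\ \ 1\ \ \tfrac12]$, centred at $l$, with support $A_l$. Thus $\sum_l\chi_l(i)=1$ and $\sum_i\chi_l(i)=2^d$. The restriction $I_h^H$ is a positive multiple of $P^*$.

Place the initial coarse point at the origin. The coherence condition at $x\in\mathcal B$ then asks the coarse function $G_H$ to satisfy $I_h^H\partial G(x)\subset\partial G_H(0)$. Guerra and Valkonen achieve this by confining $\zeta_l$ to the polar of $\sum_{i\in A_l}N_B(x_i)$, where $N_B$ is the normal cone. We use instead

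$$Z_l(x):=\bigcap_{i\in A_l}(B-x_i),\qquad Z(x):=\prod_lZ_l(x).$$

For an interval, this is Mandel's restriction of the obstacles [15].

**Lemma 2.1.** *Let $x\in\mathcal B$. Then $0\in Z(x)$ and $x+PZ(x)\subset\mathcal B$. Moreover, $G_H=\delta_{Z(x)}$ is coherent.*

*Proof.* Clearly $0\in Z(x)$. For $\zeta\in Z(x)$, we have $(x+P\zeta)_i=\sum_l\chi_l(i)(x_i+\zeta_l)\in B$. Hence $\langle P^*q,\zeta\rangle=\langle q,P\zeta\rangle\le0$ for all $q\in\partial G(x)$. ∎

### 2.2 The wedge modulus

An *arrangement* is a finite family $\mathcal C$ of translates of $B$ and $-B$ that have a common point. For $t\ge0$, set

$$\omega_{\mathcal C}(t):=\max\Big\{\operatorname{dist}\big(v,\textstyle\bigcap\mathcal C\big)\ \Big|\ \operatorname{dist}(v,C)\le t\ \text{ for all }C\in\mathcal C\Big\}.$$

The *wedge modulus* of $B$ is $\omega(t):=\sup_{\mathcal C}\omega_{\mathcal C}(t)$. We also write $\kappa:=\sup_{t>0}\omega(t)/t$.

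**Lemma 2.2.**

1. *We have $t\le\omega_{\mathcal C}(t)\le t+\operatorname{diam}B$. The function $\omega_{\mathcal C}$ is non-decreasing, and $\omega_{\mathcal C}(t)/t$ is non-increasing. The same holds for $\omega$.*
2. *For each fixed $\mathcal C$, we have $\omega_{\mathcal C}(t)\to0$ as $t\to0$.*
3. *Arrangements with at most $D$ members suffice in the definition of $\omega$.*

*Proof.* The bounds and the first monotonicity are immediate, and claim 2 follows from compactness.

Let $v$ be within $t$ of every member, and let $\hat v$ be its projection onto $\bigcap\mathcal C$. For $\theta\in(0,1)$, the point $\hat v+\theta(v-\hat v)$ is within $\theta t$ of every member and has the same projection. Hence $\omega_{\mathcal C}(\theta t)\ge\theta\omega_{\mathcal C}(t)$.

For claim 3, let $r$ be the largest distance from $v$ to an intersection of at most $D$ members. Add to $\mathcal C$ the closed ball of radius $r$ around $v$. Any $D+1$ of these sets meet, so by Helly's theorem all of them do. ∎

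**Lemma 2.3.** *If $B$ is a polytope, then $\kappa<\infty$. For the regular $2M$-gon, $\kappa=1/\sin\frac{\pi}{2M}$.*

*Proof.* We follow the usual proof of Hoffman's bound. Let $\eta>0$ be the least distance from the origin to the convex hull of a linearly independent set of unit facet normals of $\pm B$.

Take $v$ and $\hat v$ as above. By Carathéodory's theorem, $v-\hat v=\sum_j\lambda_j\nu_j$, where $\lambda_j\ge0$ and the $\nu_j$ are linearly independent outer unit normals of members' facets through $\hat v$. Since $\nu_j\cdot(v-\hat v)\le t$,

$$|v-\hat v|^2\le t\sum_j\lambda_j\le t|v-\hat v|/\eta.$$

Thus $\kappa\le1/\eta$.

For the polygon, $\eta=\sin\frac\pi{2M}$. Let $a_\pm$ be the midpoints of two adjacent edges, with normals $\nu_\pm$. Set $g:=(\nu_+-\nu_-)/|\nu_+-\nu_-|$. For small $s>0$, the point $sg$ is at distance $s\eta$ from both $B-a_+$ and $a_--B$. Their intersection contains $0$ and lies in $\{v\mid g\cdot v\le0\}$, so its distance from $sg$ is $s$. ∎

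**Lemma 2.4.** *Let $B$ be the $\ell^p$ unit ball, with $1<p<\infty$ and $D\ge2$. Set $\beta:=\min\{1/2,1/p\}$. Then $\omega(t)\asymp t^\beta$ for small $t$. Two-member arrangements suffice for the lower bound.*

*Proof.* By [9], the modulus of convexity satisfies

$$\varrho(\varepsilon):=\min\{1-\tfrac12|a+b|_p\mid a,b\in B,\ |a-b|_p\ge\varepsilon\}\asymp\varepsilon^{1/\beta}.$$

Take $v\ne\hat v$ as above. Their midpoint lies outside some member $B+c$. Both points lie in $(1+t')B+c$, where $t'=O(t)$. Therefore

$$1<(1+t')\Big(1-\varrho\big(|v-\hat v|_p/(1+t')\big)\Big),$$

which gives $|v-\hat v|=O(t^\beta)$.

Conversely, let $a,b$ attain $\varrho(\varepsilon)$ for a small $\varepsilon$, and put $c:=(a+b)/|a+b|_p$. By strict convexity, $(B+c)\cap(B-c)=\{0\}$. The point $(a-b)/2$ is within $\ell^p$-distance $\varrho(\varepsilon)$ of both sets, and its $\ell^p$-norm is at least $\varepsilon/2$. ∎

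### 2.3 Feasible splittings

For $x,y\in\mathcal B$, we call $y-x=P\xi+w$ a *feasible splitting* if $\xi\in Z(x)$ and $x+w\in\mathcal B$.

**Lemma 2.5.** *There is a constant $c_d$, depending only on $d$, such that the following hold for all $x,y\in\mathcal B$.*

1. *If $t>0$ and $\|\nabla_h(y-x)\|\le t$, some feasible splitting has $\|w\|\le c_d\,\omega(t)$.*
2. *If $B$ is a Euclidean ball, some feasible splitting has $\|w\|\le c_d(\|\nabla_hx\|+\|\nabla_hy\|)$.*

*Proof.* Write $e:=y-x$. The sets $B-x_i$ and $y_i-B$, for $i\in A_l$, all contain $0$. They thus form an arrangement $\mathcal C_l$. Any choice of $\xi_l\in\bigcap\mathcal C_l$ gives a feasible splitting, because

$$(x+w)_i=\sum_l\chi_l(i)(y_i-\xi_l)\in B.$$

Let $\operatorname{avg}_l$ denote the average over the coarse pixels. By Jensen's inequality,

$$\|w\|^2\le\operatorname{avg}_l\max_{i\in A_l}|e_i-\xi_l|^2.\tag{2.1}$$

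Put $o_l(u):=\max_{i\in A_l}|u_i-u_l|$. Each $i\in A_l$ is joined to $l$ by at most $d$ edges within $A_l$, and each edge lies in at most $2^{d-1}$ patches. Hence

$$\operatorname{avg}_lo_l(u)^2\le d\,2^{2d-1}\|\nabla_hu\|^2.\tag{2.2}$$

For claim 1, note that $e_i$ belongs to both $B-x_i$ and $y_i-B$. So $e_l$ is within $o_l(e)$ of every member of $\mathcal C_l$. Let $\xi_l$ be its projection onto $\bigcap\mathcal C_l$. By Lemma 2.2,

$$|e_i-\xi_l|\le2\omega(o_l(e))\le2\omega(t)\max\{1,o_l(e)/t\}\qquad(i\in A_l).$$

Now apply (2.1) and (2.2).

For claim 2, let $B$ have centre $0$ and radius $\alpha$. Let $a$ and $b$ be points of largest norm in $\{x_i\}_{i\in A_l}$ and $\{y_i\}_{i\in A_l}$, respectively. Let $r$ be the larger of the diameters of these two sets. If $|b-a|\le2r$, take $\xi_l:=0$. Otherwise take $\xi_l:=(1-\theta)(b-a)$ for $\theta:=2r/|b-a|$. In the latter case,

$$|x_i+\xi_l|^2\le|a+\xi_l|^2+2r|\xi_l|\le\alpha^2-\theta(1-\theta)|b-a|^2+2r|\xi_l|=\alpha^2,$$

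and likewise $|y_i-\xi_l|\le\alpha$. In both cases, therefore, $\xi_l\in\bigcap\mathcal C_l$ and

$$|e_i-\xi_l|\le4r\le8\max\{o_l(x),o_l(y)\}.$$

Again (2.1) and (2.2) finish the proof. ∎

## 3 Forward-backward multigrid

We now turn feasible splittings into convergence rates.

### 3.1 Algorithm

**Assumption 3.1 (Ellipticity).** The function $F:X\to\mathbb R$ has an $L$-Lipschitz gradient, and $0<\tau\le1/L$. For some $\gamma>0$ and all $x,y\in X$,

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\gamma2\|\nabla_h(y-x)\|^2.$$

A *run* from $x^0\in\mathcal B$ is a sequence satisfying

$$z^k\in\mathcal B\cap(x^k+\operatorname{ran}P),\qquad F(z^k)\le F(x^k),\qquad x^{k+1}=\operatorname{proj}_{\mathcal B}\big(z^k-\tau\nabla F(z^k)\big).\tag{3.1}$$

FBMG produces a run whatever its coarse functions, coarse solver, trigger condition and line search.

Fix a minimiser $x^*$ of (1.1), and set $\Delta_k:=F(x^k)-F(x^*)$. For convex $F$ with an $L$-Lipschitz gradient, the standard forward-backward estimates [5, Chapter 10] give

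$$F(z^k)-F(x^{k+1})\ge\frac1{2\tau}\|x^{k+1}-z^k\|^2\qquad\text{and}\qquad\Delta_1\le R^2:=\frac{(\operatorname{diam}B)^2}{2\tau}.\tag{3.2}$$

In particular, $\Delta_k$ is non-increasing, and

$$\sum_{j<k}\|x^{j+1}-z^j\|\le\sqrt{2\tau k\Delta_0}.\tag{3.3}$$

**Algorithm 3.1.** Choose $x^0\in\mathcal B$. For $k=0,1,2,\ldots$:

1. Find $\zeta^k\in Z(x^k)$ that achieves at least half of the largest possible decrease $\max_{\zeta\in Z(x^k)}[F(x^k)-F(x^k+P\zeta)]$.
2. Set $z^k:=x^k+P\zeta^k$ and $x^{k+1}:=\operatorname{proj}_{\mathcal B}(z^k-\tau\nabla F(z^k))$.

For quadratic $F$, FBMG can realise this algorithm. Use the Galerkin coarse objective, the coarse function of Lemma 2.1, sufficiently many coarse steps, and exact line search over $[0,1]$. That line search passes the Armijo test with parameter $1/2$.

### 3.2 Convergence

**Lemma 3.2.** *Suppose Assumption 3.1 holds, and apply Algorithm 3.1. For $k\ge1$, let $x^*-x^k=P\xi+w$ be a feasible splitting. If $W>0$ satisfies $W^2\ge\max\{\|w\|^2,\tau\Delta_k\}$, then*

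$$\Delta_{k-1}-\Delta_{k+1}\ge\frac{\tau\Delta_k^2}{12W^2}.$$

*Proof.* Abbreviate $x:=x^k$ and $z:=z^{k-1}$. The projection step gives $q:=(z-x)/\tau-\nabla F(z)\in N_{\mathcal B}(x)$. Since $\operatorname{Id}-\tau\nabla F$ is non-expansive, $\|\nabla F(x)+q\|\le\|z-x\|/\tau$. Since $x+w\in\mathcal B$, we have $\langle q,w\rangle\le0$.

Set $\theta:=\tau\Delta_k/(3W^2)\le1/3$. Young's inequality and (3.2) give

$$-\theta\langle\nabla F(x),w\rangle\le\frac\theta\tau\|z-x\|W\le F(z)-F(x)+\frac{\theta^2W^2}{2\tau}.$$

The point $x+\theta P\xi$ is the midpoint of $x+2\theta(x^*-x)$ and $x-2\theta w$. By convexity and the descent inequality,

$$F(x+\theta P\xi)\le F(x)-\theta\Delta_k-\theta\langle\nabla F(x),w\rangle+L\theta^2W^2.$$

As $\theta\xi\in Z(x)$, step 1 of the algorithm now yields

$$2[F(x)-F(z^k)]+[F(z)-F(x)]\ge\theta\Delta_k-\frac{3\theta^2W^2}{2\tau}=\frac{\tau\Delta_k^2}{6W^2}.$$

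The left-hand side is at most $2(\Delta_{k-1}-\Delta_{k+1})$. ∎

**Theorem 3.3 (Direct theorem).** *Suppose Assumption 3.1 holds. For a constant $C=C(d,\gamma,\tau)$, Algorithm 3.1 satisfies the following.*

1. *For $0<t\le R$, we have $\Delta_k\le t^2$ whenever*
$$k\ge1+C\int_t^{2R}\frac{\omega(s)^2}{s^3}\,ds.$$
2. *If $B$ is a polytope, then $\Delta_{k+2}\le\big(1+\frac1{C\kappa^2}\big)^{-1}\Delta_k$ for all $k\ge0$.*
3. *If $B$ is a Euclidean ball, then $\Delta_k\le C(\Delta_0+\|\nabla_hx^*\|^2)/k$ for all $k\ge1$.*

*Proof.* Ellipticity and the optimality of $x^*$ give $\|\nabla_h(x^*-x^k)\|^2\le2\Delta_k/\gamma$. Suppose $k\ge1$ and $\Delta_k>0$. By Lemmas 2.2 and 2.5, we may take for $W$ in Lemma 3.2 a constant multiple of $\omega(\sqrt{\Delta_k})$. So, for some $c=c(d,\gamma,\tau)>0$,

$$\Delta_{k-1}-\Delta_{k+1}\ge c\,\frac{\Delta_k^2}{\omega(\sqrt{\Delta_k})^2}.\tag{3.4}$$

The right-hand side is at least $c\Delta_{k+1}/\kappa^2$, which proves claim 2.

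For claim 1, the indices $k\ge1$ with $s/2<\sqrt{\Delta_k}\le s$ form an interval. Sum (3.4) over its interior. The left-hand sides total at most $2s^2$, and each right-hand side is at least $cs^4/(16\omega(s)^2)$. Since $\omega(s)\ge s$, the number of these indices is at most

$$2+\frac{32\,\omega(s)^2}{cs^2}\le C\int_s^{2s}\frac{\omega(u)^2}{u^3}\,du.$$

Now sum over $s=2^{-j}R>t$ with $j\ge0$, recalling that $\Delta_1\le R^2$.

For claim 3, the second splitting of Lemma 2.5 allows a single $W^2=C(\Delta_0+\|\nabla_hx^*\|^2)\ge\tau\Delta_0$ for all $k$. The numbers $a_j:=\tau\Delta_{2j}/(12W^2)\le1$ then satisfy $a_j\ge a_{j+1}(1+a_{j+1})$. As long as they are positive, $1/a_{j+1}\ge1/a_j+1/2$. The claim follows. ∎

Claim 3 matters when we discretise a fixed problem whose solution and initial point have bounded $H^1$ energy. Both sides then scale as $h^2$, so the rate is mesh-independent also in the continuum scaling.

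## 4 Lower bounds

We show that these rates are optimal already for the *model problems*

$$F(x)=\tfrac12\|\nabla_hx\|^2+\tfrac{h^2}2\|x\|^2-\langle f,x\rangle+\text{const},\qquad f\in X.$$

We fix $0<\tau\le1/(4d+1)$, so that Assumption 3.1 holds with $\gamma=1$. A *method* assigns a run (3.1) to each grid, $f$ and $x^0\in\mathcal B$. Its worst-case error and iteration count are

$$\mathcal E_k:=\sup_{m,f,x^0}\Delta_k\qquad\text{and}\qquad N(t):=\inf\{k\ge1\mid\mathcal E_k\le t^2\}.$$

### 4.1 Shift-invariant methods

A method is *shift-invariant* if translating $f$ and $x^0$ by an element of $2\mathbb G$ translates the run. Algorithm 3.1 with exact coarse solves is shift-invariant. So is FBMG with the cones of [7], periodic coarse operators, and a trigger condition based on iteration counts or norms.

The next lemma pushes a periodic pattern into a wedge with a small force $\lambda$. To advance, the pattern has to deform. Coarse corrections cannot deform it, and each fine step adds only $O(\lambda^2)$ to the deformation energy.

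**Lemma 4.1.** *Suppose $B=-B$, and let the arrangement $\mathcal C$ have at most $2^d$ members. Let $s,t>0$, $k\ge1$ and $\lambda:=s/\sqrt{2^d\tau k}$. On every sufficiently fine grid there are a model problem and $x^0\in\mathcal B$ for which each shift-invariant method satisfies*

$$\Delta_0\ge\lambda(\omega_{\mathcal C}(t)-t)-3dt^2\qquad\text{and}\qquad\Delta_0-\Delta_k\le\lambda\,\omega_{\mathcal C}(s).$$

*Proof.* Let $v$ attain $\omega_{\mathcal C}(t)$. Translate $v$ and $\mathcal C$ so that the projection of $v$ onto $\bigcap\mathcal C$ is $0$. Then $|v|=\omega_{\mathcal C}(t)$, and $\nu:=v/|v|$ satisfies $\nu\cdot c\le0$ for all $c\in\bigcap\mathcal C$.

Repeating members if needed, write them as $B-a_j$, with $a_j\in B$ and $j\in\{0,1\}^d$. Set $x_i^0:=a_{i\bmod2}$. For $u:=x-x^0$, define

$$F(x):=E(x)+Q(x),\qquad E(x):=\tfrac12\|\nabla_hu\|^2,\qquad Q(x):=\tfrac{h^2}2\|u\|^2-\lambda\,\nu\cdot\bar u.$$

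This is a model problem with $F(x^0)=0$. Take $h$ so small that $h^2\operatorname{diam}B\le\lambda$ and $h^2(\operatorname{diam}B)^2\le2dt^2$.

We can choose $u_i\in B-x_i^0$ with $|u_i-v|\le t$ for all $i$. Then

$$F(x^0+u)\le2dt^2+dt^2-\lambda(|v|-t),$$

which proves the first inequality.

The data are $2$-periodic in each coordinate, and hence so is the run. A $2$-periodic element of $\operatorname{ran}P$ is constant. Therefore $E(z^j)=E(x^j)$ for all $j$. The function $Q$ is $2\lambda$-Lipschitz on $\mathcal B$, so (3.2) gives

$$E(x^{j+1})-E(z^j)\le2\lambda\|x^{j+1}-z^j\|-\frac1{2\tau}\|x^{j+1}-z^j\|^2\le2\tau\lambda^2.$$

Thus $u:=x^k-x^0$ satisfies $\|\nabla_hu\|^2\le4\tau k\lambda^2$.

The non-constant $2$-periodic Fourier modes are eigenvectors of $\nabla_h^*\nabla_h$ with eigenvalues at least $4$. Consequently,

$$\max_i|u_i-\bar u|^2\le2^d\|u-\bar u\|^2\le2^{d-2}\|\nabla_hu\|^2\le s^2.$$

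So $\bar u$ is within $s$ of every member of $\mathcal C$, which implies $\nu\cdot\bar u\le\omega_{\mathcal C}(s)$. It follows that $F(x^k)\ge-\lambda\omega_{\mathcal C}(s)$. ∎

We now sum over dyadic scales, as in Bernstein's inverse theorem of approximation theory.

**Theorem 4.2 (Inverse theorem).** *Suppose $B=-B$ and $D\le2^d$. For a constant $C=C(d,\tau)$, every shift-invariant method satisfies*

$$\omega(t)\le C\int_0^t\sqrt{N(s)}\,ds\qquad(t>0).$$

*Proof.* We may assume that $N$ is finite. Let $\mathcal C$ have at most $D$ members. Apply Lemma 4.1 with $s=t/2$ and $k=N(t)$. Then $\Delta_k\le t^2$. Since $N$ is non-increasing and at least $1$,

$$\omega_{\mathcal C}(t)-\omega_{\mathcal C}(t/2)\le t+\frac{(3d+1)t^2}\lambda\le\frac C2\,t\sqrt{N(t)}\le C\int_{t/2}^t\sqrt{N(s)}\,ds.$$

Sum over $t,t/2,t/4,\ldots$, and take the supremum over $\mathcal C$. Both steps are justified by Lemma 2.2. ∎

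**Corollary 4.3.** *Suppose $B=-B$. In claims 1 and 2, suppose also that $D\le2^d$.*

1. *Let $0<\beta<1$. Some shift-invariant method has $\mathcal E_k=O(k^{-1/(1-\beta)})$ if and only if $\omega(t)=O(t^\beta)$ as $t\to0$.*
2. *If $B$ is a polytope, the least $k$ for which some shift-invariant method guarantees $\Delta_k\le\Delta_0/4$ is of order $\kappa^2$, with constants depending only on $d$ and $\tau$. For the regular $2M$-gon, it is of order $M^2$.*
3. *Let $B$ be the $\ell^p$ unit ball, with $1<p<\infty$ and $D\ge2$. Set $r:=\min\{2,p/(p-1)\}$. Algorithm 3.1 has $\mathcal E_k\le Ck^{-r}$, while every shift-invariant method has $\mathcal E_k\ge ck^{-r}$, for constants $C,c>0$ and all $k\ge1$.*

*Proof.* All upper bounds on the error follow from Theorem 3.3 and Lemmas 2.3 and 2.4. In claim 1, the stated rate gives $N(t)=O(t^{2\beta-2})$, so the converse follows from Theorem 4.2.

For claim 2, suppose $\Delta_k\le\Delta_0/4$ always holds. Lemma 4.1 with $s=t/2$ gives $\frac34\Delta_0\le\lambda\kappa t/2$, and hence

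$$\omega_{\mathcal C}(t)/t\le1+6d\sqrt{2^d\tau k}+\tfrac23\kappa.$$

Take the supremum over $\mathcal C$ and $t$. Since $\kappa<\infty$, we obtain $\kappa\le C\sqrt k$.

For claim 3, use the exponent $\beta$ and the two-member arrangements of Lemma 2.4. For a sufficiently small fixed $\theta>0$ and all small $t$, they satisfy

$$\omega_{\mathcal C}(t)-\omega(\theta t)-t\ge c_1t^\beta.$$

Lemma 4.1 with $s=\theta t$ gives $\mathcal E_k\ge c_2t^{1+\beta}k^{-1/2}-3dt^2$. Choose $t^{1-\beta}=c_3k^{-1/2}$ with $c_3>0$ small. Then $\mathcal E_k\ge t^2=ck^{-r}$. ∎

**Example 4.4.** Some bodies admit no power better than $k^{-1}$. Let $d\ge2$, and let $B\subset\mathbb R^3$ be the convex hull of the horizontal unit disc and the four points $(\pm1,0,\pm1)$. For small $\theta>0$, the point $a:=(\cos\theta,\sin\theta,0)$ is extreme, so $(B+a)\cap(B-a)=\{0\}$. Yet $(0,0,1)$ is within $\theta$ of both sets. Hence $\omega(t)\ge1$ for all $t>0$, and Corollary 4.3 applies.

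### 4.2 Arbitrary methods

We now drop all symmetry assumptions. The corrections may even be chosen with knowledge of $x^*$.

We also allow $\operatorname{ran}P$ in (3.1) to be replaced by another subspace $V\subset X$. For some $\delta>0$, we require that

$$V_\nu:=\{(\nu\cdot v_i)_{i\in\mathbb G}\mid v\in V\}\quad\text{has dimension at most }(1-\delta)n\text{ for every }\nu\in\mathbb R^D.$$

This covers every componentwise prolongation from at most $(1-\delta)n$ coarse pixels. The obstruction below resembles finite element locking [2].

**Theorem 4.5 (Locking).** *Suppose $B$ is not a polytope. Fix a grid, such a subspace $V$, $k\ge1$ and $\eta>0$. Then there are a model problem and $x^0\in\mathcal B$ with $\Delta_0>0$ such that every run satisfies*

$$\sqrt{\Delta_k/\Delta_0}\ge\sqrt\delta-h\sqrt{\tau k}-\eta.$$

*For $V=\operatorname{ran}P$, the conclusion holds with $\delta=1$.*

*Proof.* A convex body is the intersection of its supporting half-spaces at regular points [16, Theorem 18.8]. The regular points of $B$ therefore have infinitely many distinct normals. So there are regular points $a_\pm$ with unit normals $\nu_\pm=\nu\pm\varepsilon g$, where $|g|=1$, $g\cdot\nu=0$, and $\varepsilon>0$ is as small as we wish.

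Let $\psi$ be a vertex of $V_\nu^\perp\cap[-1,1]^{\mathbb G}$. At least $\delta n$ of its entries equal $\pm1$, so

$$n^{-1}\sum_i|\psi_i|\ge\|\psi\|^2\ge\delta.$$

For $V=\operatorname{ran}P$, we instead take $\psi_i:=(-1)^{i_1}$. This lies in $V_\nu^\perp$ and satisfies the inequalities with $\delta=1$.

Set $(x_i^*,\nu_i):=(a_+,\nu_+)$ where $\psi_i\ge0$, and $(x_i^*,\nu_i):=(a_-,\nu_-)$ elsewhere. For $s,\Lambda>0$, define

$$F(x):=\tfrac12\|\nabla_h(x-x^*)\|^2+\tfrac{h^2}2\|x-x^*\|^2+\Lambda s\,S(x),\qquad S(x):=n^{-1}\sum_i\nu_i\cdot(x_i^*-x_i).$$

Each term of $S$ is non-negative on $\mathcal B$. Thus $x^*$ is the minimiser, and $F(x^*)=0$.

Let $g_i:=g-(g\cdot\nu_i)\nu_i$ and $x_i^0:=\operatorname{proj}_B(x_i^*+sg_i)$. By regularity, $x_i^0=x_i^*+sg_i+o(s)$ as $s\to0$, so $S(x^0)=o(s)$. Since $|g_i-g|=\varepsilon$ and $0<|g_i|\le1$,

$$0<\sqrt{2\Delta_0}\le s\tilde h+o(s)\qquad\text{for}\qquad\tilde h:=\sqrt{h^2+4d\varepsilon^2}.$$

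We follow along the run the linear functional

$$\ell(u):=\frac1{n\|\psi\|}\sum_i|\psi_i|\,g\cdot u_i.$$

It has norm $1$, and $\ell(x^0-x^*)\ge s(1-\varepsilon^2)\sqrt\delta-o(s)$.

A correction $v=z^j-x^j\in V$ satisfies $\sum_i\psi_i\,\nu\cdot v_i=0$. Equivalently,

$$\varepsilon\sum_i|\psi_i|\,g\cdot v_i=\sum_i\psi_i\,\nu_i\cdot v_i.$$

Since $F\le\Delta_0$ throughout the run, it follows that

$$|\ell(v)|\le\frac{S(z^j)+S(x^j)}{\varepsilon\sqrt\delta}\le\frac{2\Delta_0}{\Lambda s\varepsilon\sqrt\delta}.$$

By (3.3), the first $k$ fine steps change $\ell$ by at most $\sqrt{2\tau k\Delta_0}$ in total. Also $\sqrt{2\Delta_k}\ge h\,\ell(x^k-x^*)$. Combining these estimates,

$$\sqrt{\frac{\Delta_k}{\Delta_0}}\ge\frac h{\tilde h}(1-\varepsilon^2)\sqrt\delta-h\sqrt{\tau k}-\frac{kh\tilde h}{\Lambda\varepsilon\sqrt\delta}-o(1),$$

where $o(1)$ does not depend on the run. Choose first $\varepsilon$ small, then $\Lambda$ large, and finally $s$ small. ∎

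**Corollary 4.6.** *Let $B$ be any convex body. Some method satisfies $\Delta_k\le C\rho^k\Delta_0$ on all model problems and all grids, for constants $C$ and $\rho<1$, if and only if $B$ is a polytope. Otherwise every method needs, in the worst case, at least a constant times $h^{-2}$ iterations to halve the error.*

*Proof.* Combine Lemma 2.3, Theorem 3.3, and Theorem 4.5 with $\delta=1$. ∎

The model problems have condition number $O(h^{-2})$. Forward-backward splitting thus attains this iteration count with no coarse grid at all.

## 5 Total variation regularised problems

We finally apply the theory to the constraints and objectives of [7].

### 5.1 The polar cone constraints

For the disc, Algorithm 3.1 has the rate $k^{-2}$. The cones of [7] do not achieve it.

**Proposition 5.1.** *Let $B$ be the unit disc. Apply FBMG to the model problems, using the polar cone constraints and a Galerkin or rediscretised coarse objective. Then $\mathcal E_k\ge1/(32\tau k)$, for any trigger condition and any number of coarse steps.*

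*Proof.* Let $\lambda:=1/(8\tau k)$ and $h^2\le\lambda/4$. Take the constant data $f\equiv(\lambda,0)$ and $x^0\equiv a^0:=(1/2,\sqrt3/2)$. We show by induction, for $j\le k$, that

$$x^j\equiv a^j,\qquad|a^j|=1,\qquad|a^j-a^0|\le2\tau\lambda j\le1/4.$$

Suppose this holds for some $j<k$. Then $-\nabla F(x^j)$ is the constant $r:=(\lambda,0)-h^2a^j$, and $r\cdot a^j\ge0$. Each coarse cone is the half-plane $\{\zeta\mid\zeta\cdot a^j\le0\}$.

At a constant $\zeta$, the coarse gradient has the form $-c_1r+c_2\zeta$ with $c_1>0$. If $\zeta\perp a^j$, the forward step therefore has a non-negative component along $a^j$, which the projection removes. So all coarse iterates are constant and orthogonal to $a^j$.

Any non-zero step in such a direction leaves the disc. Hence $z^j=x^j$. The fine step projects $a^j+\tau r$ onto the circle and moves by at most $\tau|r|\le2\tau\lambda$. This completes the induction.

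Comparison with the constant $(1,0)$ now gives $\Delta_k\ge\lambda(1-a_1^k)\ge\lambda/4$. ∎

The example also shows that the positive line search step asserted in [7, Theorem 2.6] need not exist. In a direction tangent to the disc, the directional derivative of $G$ is $+\infty$, although the support function of $\partial G$ vanishes. The convergence theorem of [7] is unaffected, because it permits the zero step.

### 5.2 Signals and images

In the dual problem of [7], $B$ is a Euclidean ball, and

$$F(x)=\tfrac12\|T^{-1/2}(\nabla_h^*x-b)\|^2$$

for data $b$ and a positive definite operator $T$.

For vector-valued signals, that is, for $d=1$, we have $\|\nabla_h^*u\|=\|\nabla_hu\|$. Assumption 3.1 then holds with $\gamma=1/\|T\|$ and $L=4\|T^{-1}\|$. Algorithm 3.1 therefore improves the rate from $O(1/k)$ to $O(1/k^2)$, uniformly in the grid, without inertia. The same holds for images when $F$ includes a term $\frac\gamma2\|\nabla_hx\|^2$, as in the regularised predual problem of [10].

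For images without that term, divergence-free fields destroy ellipticity. The next example shows that the assumption cannot simply be dropped.

**Example 5.2.** Let $d=D=2$ and $T=\operatorname{Id}$, and let $B$ be the unit disc or $[-1,1]^2$. Take

$$x_i^*:=(\cos2\pi hi_1,\,0),\qquad b:=\nabla_h^*x^*,\qquad x_i^0:=((-1)^{i_2},\,0).$$

With $\mu:=4\sin^2\pi h$, we have $\nabla_h^*x^0=0$, $\nabla_hb=\mu x^*$ and $2\Delta_0=\|b\|^2=\mu/2$. Moreover, $x^0$ is a unit vector orthogonal to $\operatorname{ran}P$. By feasibility and (3.3), every run satisfies

$$|\langle x^*,x^k-x^0\rangle|\le n^{-1}\sum_i|x_{i,1}^k-x_{i,1}^0|=\langle x^0,x^0-x^k\rangle\le\sqrt{\tau k\mu/2}.$$

Testing the residual $b-\nabla_h^*x^k$ against $b$ gives

$$\sqrt{\Delta_k/\Delta_0}\ge1-\sqrt{2\tau k\mu}.$$

On the coarsest grid with $8\tau k\mu\le1$, we obtain $\Delta_k\ge\mu/16\ge c/k$ for some $c=c(\tau)>0$.

### 5.3 Conclusions

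For elliptic problems, coherent coarse corrections can give a mesh-independent linear rate exactly when the constraint set is a polytope. For the disc, replacing the cones by intersections of translated discs improves the rate from $k^{-1}$ to $k^{-2}$, and no shift-invariant coarse problem does better.

These rates count iterations, not the work spent on the coarse problem. We have not settled whether methods that break shift invariance can improve the powers of $k$, although Theorem 4.5 denies them a mesh-independent linear rate. To obtain such a rate for curved constraints, a method must depart from (3.1), for instance by projecting infeasible corrections [6] or by adapting the transfer operators to the iterate [1].

## References

1. A. Ang, H. De Sterck, S. Vavasis, MGProx: a nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization, *SIAM J. Optim.* 34 (2024).
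2. I. Babuška, M. Suri, On locking and robustness in the finite element method, *SIAM J. Numer. Anal.* 29 (1992).
3. L. Badea, X.-C. Tai, J. Wang, Convergence rate analysis of a multiplicative Schwarz method for variational inequalities, *SIAM J. Numer. Anal.* 41 (2003).
4. H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38 (1996).
5. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
6. C. Gräser, O. Sander, Truncated nonsmooth Newton multigrid methods for block-separable minimization problems, *IMA J. Numer. Anal.* 39 (2019).
7. F. Guerra, T. Valkonen, Multigrid methods for total variation, arXiv:2502.18659 (2025).
8. F. Guerra, T. Valkonen, Primal-dual multigrid methods for nonsmooth optimization, arXiv:2608.04848 (2026).
9. O. Hanner, On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.* 3 (1956).
10. M. Hintermüller, K. Kunisch, Total bounded variation regularization as a bilaterally constrained optimization problem, *SIAM J. Appl. Math.* 64 (2004).
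11. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
12. R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, *Numer. Math.* 69 (1994).
13. R. Kornhuber, R. Krause, Robust multigrid methods for vector-valued Allen–Cahn equations with logarithmic free energy, *Comput. Vis. Sci.* 9 (2006).
14. T. Liu, B. F. Lourenço, Convergence analysis under consistent error bounds, *Found. Comput. Math.* 24 (2024).
15. J. Mandel, A multilevel iterative method for symmetric, positive definite linear complementarity problems, *Appl. Math. Optim.* 11 (1984).
16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
17. X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, *Numer. Math.* 93 (2003).
18. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.
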